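\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spt}{spt}

\title{A note on $N$-player approximations of mean field games of controls with state constraints: sharp bounds and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graber and Mayorga constructed mild solutions of a deterministic, state-constrained mean field game whose costs have a small Lipschitz constant in the joint law of positions and velocities. They left open the relation with the $N$-player game. Under their hypotheses, in dimension $d\ge2$, we show that $N$ independent samples of an equilibrium have expected Nash gap
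\[
O\big(N^{-2/(3d)}+\min\{1,\ B/N,\ (A/N^3)^{1/2}\}\big),
\]
where $B$ and $A$ bound the speeds and accelerations allowed to the players. Examples with arbitrarily weak coupling show that neither term can be improved in this class. In particular, if no such bounds are imposed, mild solutions need not give approximate Nash equilibria. Conversely, for fixed large $B$ and a possibly smaller coupling, limits of Nash equilibria are mean field equilibria when $A\to\infty$ and $A=o(N)$. This can fail as soon as $A$ is of order $N$.
\end{abstract}

\tableofcontents

\section{Introduction}

A mean field game \cite{HMC,LL} is meant to describe a game with many similar players. In a deterministic mean field game of controls with state constraints, each agent picks a path $x(\cdot)$ in the closure of a bounded domain $\Omega\subset\R^d$ and pays
\begin{equation}\label{eq:J}
J[x;\nu_\cdot]=\int_0^T l(t,x(t),\dot x(t),\nu_t)\,dt+l_T(x(T),\nu_T),
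\end{equation}
where $\nu_t$ is the joint law of the positions and velocities of the population. Extending the work of Cannarsa and Capuani \cite{CC}, Graber and Mayorga \cite{GM} proved that this game has a \emph{constrained equilibrium}: a measure $\eta$ on paths that is concentrated on minimizers of \eqref{eq:J} for the flow $\nu_\cdot$ generated by $\eta$. Its value function and its flow of positions form a \emph{mild solution}. Their costs are $C^1$ in $x$ and Lipschitz in $\nu$, with a small constant $c_1$, for the $1$-Wasserstein distance.

The motivation given in \cite{GM} is the game in which player $i\in\{1,\dots,N\}$ pays
\begin{equation}\label{eq:Ngame}
J_i(\bx)=J[x_i;\nu^{\bx}_\cdot],\qquad
\nu^{\bx}_t=\frac1N\sum_{j=1}^N\delta_{(x_j(t),\dot x_j(t))},\qquad \bx=(x_1,\dots,x_N).
\end{equation}
Two questions are explicitly left aside there. Do constrained equilibria give approximate Nash equilibria of \eqref{eq:Ngame}? Do Nash equilibria of \eqref{eq:Ngame} converge to constrained equilibria? We determine how far the theory can be taken in both directions.

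\subsection*{Main results}

We let the $N$ players use paths with speed at most $B$ and acceleration at most $A$, which is the kind of class used in \cite{GM}. The \emph{gap} of a profile is the largest amount that one player can save by deviating. Put
\begin{equation}\label{eq:omega}
\omega_N=\min\{1,\ B/N,\ (A/N^3)^{1/2}\}.
\end{equation}
\begin{quote}
\textit{Let $d\ge2$, assume the hypotheses of the existence theorem of \cite{GM}, and let $B,A$ be at least the bounds $K_1,K_2$ of that theorem. Then $N$ independent samples of a constrained equilibrium have expected gap at most $C(N^{-2/(3d)}+\omega_N)$ (Theorem \ref{thm:upper}). In every domain, and for arbitrarily small $c_1$, each term is attained up to a constant factor (Theorems \ref{thm:sampling} and \ref{thm:terminal}).}
\end{quote}
The example for the first term depends on $N$, but satisfies the hypotheses with uniform constants. A single example attains this term for all large $N$ up to a power of $\log N$. If $D_xl$ is $\alpha$-H\"older in $x$, with $0\le\alpha<1$, the same statements hold with the exponent $2/((3-\alpha)d)$.

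Here is where the two terms come from. A bounded force can change a velocity by $\sqrt\eps$ over a distance $\eps$. So, above each of the $\eps^{-d}$ cells of side $\eps$, there is room for $\eps^{-d/2}$ cells of optimal velocities, and $\nu_t$ can look like a measure of dimension $3d/2$. We prove that optimality leaves no more room than this, even at the boundary (Proposition \ref{prop:cover}). The second term appears because $l_T$ depends on terminal velocities and each player is counted in $\nu^{\bx}$. She can change her terminal velocity by $w$ at a cost of order $w^3/A$, and this moves $\nu_T^{\bx}$ by $w/N$.

When all players do this together, the effect is visible for much smaller $A$.
\begin{quote}
\textit{Let $c_1$ be small enough, and let $B$ be large and fixed. If $A_N\to\infty$ and $A_N/N\to0$, every limit of Nash equilibria is a constrained equilibrium (Theorem \ref{thm:convergence}). For every $a_0>0$ there is a game, with $c_1$ as small as we like, whose only constrained equilibrium is at rest, while for $a_0N\le A_N<\infty$ and large $N$ its Nash equilibria exist and converge to a translation with nonzero velocity (Theorem \ref{thm:terminal}).}
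\end{quote}
Thus mild solutions can give approximate Nash equilibria in a game whose exact Nash equilibria all converge to something else.

The examples take place in the interior of $\Omega$; the boundary is a difficulty only in the positive results. We do not determine the exact rate for $d=1$ or $\alpha=1$, and Theorem \ref{thm:convergence} does not assert that Nash equilibria exist.

Section \ref{sec:prelim} collects the hypotheses and the results we quote. Section \ref{sec:est} contains the estimates on minimizers, Section \ref{sec:gap} the upper bound and the examples, and Section \ref{sec:conv} the convergence theorem.

\subsection*{Contrast with previous works}

For deterministic games with interaction through states, convergence of open-loop equilibria was proved by Fischer and Silva \cite{FS}. For stochastic games with interaction through controls there are qualitative results \cite{Dj} and rates \cite{LT,JM}. The closest work is that of Lam and M\'esz\'aros \cite{LM}, which includes deterministic games. There the state is unconstrained, the data are displacement semimonotone, the terminal cost depends on positions only, and a player is left out of the empirical measure that she faces. The optimal feedback is Lipschitz, and the rate of convergence is that of empirical measures in $\R^d$. None of this structure is assumed in \cite{GM}. A direct use of empirical measure estimates in phase space gives only $N^{-1/(2d)}$. The optimal exponent for the gap turns out to lie strictly between $1/(2d)$ and $1/d$.

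We borrow several ideas. Lemma \ref{lem:mono} refines the computation behind the semiconcavity estimate with exponent $3/2$ in \cite[Theorem 3.1]{CCC2}, and combines it with an exchange of paths as in Mather's graph theorem \cite{Ma}. The counting uses Minty's change of variables \cite{Mi}. A similar excess of half a dimension is known for surfaces in the Heisenberg group \cite{KS}. Costs built from a Wasserstein distance were used for lower bounds in mean field control in \cite{DDJ}. The iteration in Section \ref{sec:conv} is Campanato's \cite{Ca}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and hypotheses}\label{sec:hyp}

Fix $T>0$, a bounded $C^3$ domain $\Omega\subset\R^d$ and a bounded open set $X\supset\bar\Omega$. Let $M=\bar\Omega\times\R^d$. We write $\mathscr P(M)$ for the probability measures on $M$ with finite first moment, and $\bd$ for the $1$-Wasserstein distance. The hypotheses of \cite{GM} on $l:[0,T]\times X\times\R^d\times\mathscr P(M)\to\R$ and $l_T:X\times\mathscr P(M)\to\R$ are the following.
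\begin{itemize}
\item[(L-i)] $l$, $D_xl$ and $D_vl$ are continuous, and $|l|+|D_xl|+|D_vl|\le n_1$ at $v=0$.
\item[(L-ii)] $D_vl$ is $C^1$ in $(t,x,v)$, with $c^{-1}I\le D^2_{vv}l\le cI$ for some $c>1$ and $|D^2_{xv}l|\le k_1(1+|v|)$. Both $l$ and $D_vl$ are $c_1$-Lipschitz in $\nu$.
\item[(L-iii)] $l$ and $D_vl$ are Lipschitz in $t$, with constants $\kappa_1(1+|v|^2)$ and $\kappa_1(1+|v|)$.
\item[(T)] $l_T$ is $C^1$ in $x$. Both $l_T$ and $D_xl_T$ are bounded and $c_1$-Lipschitz in $\nu$.
\end{itemize}
We also fix $\alpha\in[0,1)$ and assume
\begin{itemize}
\item[(L-$\alpha$)] $|D_xl(t,x,v,\nu)-D_xl(t,x',v,\nu)|\le k_\alpha(1+|v|^2)|x-x'|^\alpha$.
\end{itemize}
Set
\[
\beta=\frac{1+\alpha}{2},\qquad d_\alpha=(2-\beta)d=\frac{(3-\alpha)d}{2}.
\]
A constant is \emph{structural} if it depends only on $\Omega,X,T,\alpha$ and the bounds above other than $c_1$. The letter $C$ denotes such constants unless we say otherwise. Integrating (L-ii) from $v=0$ gives
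\begin{equation}\label{eq:growth}
\begin{gathered}
\tfrac1{4c}|v|^2-C\le l\le C(1+|v|^2),\qquad |D_xl|\le C(1+|v|^2),\\
|D_vl|\le C(1+|v|),\qquad D_vl\cdot v\ge \tfrac1c|v|^2-n_1|v|.
\end{gathered}
\end{equation}
In particular, for $\alpha=0$ condition (L-$\alpha$) follows from the others.

For $B,A\in(0,\infty]$, let $\Gamma(B,A)$ be the set of $x\in C^{1,1}([0,T];\bar\Omega)$ with $|\dot x|\le B$ and $|\ddot x|\le A$ a.e., with the $C^1$ topology. For $\bx\in\Gamma(B,A)^N$ let
\[
\gap_i(\bx)=J_i(\bx)-\inf\{J_i(\bx^{-i},y):\ y\in\Gamma(B,A),\ y(0)=x_i(0)\},\qquad \gap=\max_i\gap_i,
\]
where $(\bx^{-i},y)$ is $\bx$ with $x_i$ replaced by $y$. A \emph{Nash equilibrium} is a profile with zero gap.

We extend the outer unit normal of $\partial\Omega$ to a compactly supported $C^1$ field $\bn$. We also fix finitely many \emph{charts}. Each is a $C^2$ diffeomorphism $\Phi$ from an open set $U\subset X$ onto an open cube in $\{\xi_d<1\}$, such that
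\[
\Phi(U\cap\bar\Omega)=\Phi(U)\cap\{\xi_d\ge0\},
\]
and $\Phi,\Phi^{-1}$ have bounded first and second derivatives. We choose them so that compact subsets $U'\subset U$ cover $\bar\Omega$. Interior charts are translations.

\subsection{Constrained minimizers and equilibria}

A \emph{minimizer} for $\nu_\cdot$ is a path that minimizes \eqref{eq:J} among all absolutely continuous paths in $\bar\Omega$ with the same initial point. Part (a) of the next theorem is \cite[Theorem 3.1]{CCC1}, in the form given in \cite[Proposition 3.2, Lemma 3.4]{GM}. Part (b) is \cite[Lemmas 4.2 and 4.8]{GM}.

\begin{thm}\label{thm:GM}
There are structural constants $K_1,K_2\ge1$ with the following properties. Write $\Gamma^K=\Gamma(K_1,K_2)$ and $\bar c=1/(K_1+K_2)$.

\textup{(a)} If $\nu_\cdot$ is Lipschitz, there is a minimizer from every initial point. Every minimizer is $C^{1,1}$, its momentum $p(t)=D_vl(t,x(t),\dot x(t),\nu_t)$ is Lipschitz, and
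\begin{equation}\label{eq:EL}
\dot p=D_xl(t,x,\dot x,\nu_t)+\lambda\,\bn(x)\quad\text{a.e.},
\end{equation}
where $\lambda\ge0$ is bounded and vanishes when $x(t)\in\Omega$. If $c_1\Lip(\nu_\cdot)\le1$, then $x\in\Gamma^K$ and $\lambda\le C$.

\textup{(b)} If $c_1\le\bar c$, every initial law $m_0$ admits a constrained equilibrium. This is a probability $\eta$ on $\Gamma^K$ under which $x(0)$ has law $m_0$ and almost every path is a minimizer for $\nu_t=\operatorname{Law}_\eta(x(t),\dot x(t))$.
\end{thm}

The flow in (b) satisfies $c_1\Lip(\nu_\cdot)\le \bar c(K_1+K_2)=1$. We will also use Dudley's estimate \cite{Du}; see also \cite{BL}.

\begin{thm}\label{thm:Dudley}
Let $m>2$. Suppose that a probability $\mu$ is concentrated on a set of diameter at most $C_0$ which, for every $\eps\le1/2$, can be covered by $C_0\eps^{-m}$ balls of radius $\eps$. Then the empirical measure $\mu_N$ of $N$ independent samples satisfies $\E\,\bd(\mu_N,\mu)\le C(C_0,m)N^{-1/m}$.
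\end{thm}

\section{Estimates on the minimizers}\label{sec:est}

\subsection{Bounds on speed and acceleration}

In Section \ref{sec:conv} the Lipschitz constant of the flow will be large. There we need the following substitute for the cubic bound of \cite[Lemma 3.4]{GM}.

\begin{lemma}\label{lem:linear}
There is a structural constant $C_*$ such that, for every Lipschitz $\nu_\cdot$, every minimizer satisfies $|\dot x|\le C_*$ and $|\ddot x|\le C_*(1+c_1\Lip(\nu_\cdot))$.
\end{lemma}
\begin{proof}
Comparison with a constant path gives $\int|\dot x|^2\le C$. Hence $|p|\le C$ at some time, and $\int|D_xl|\le C$. Let $q=(I-\bn\otimes\bn)(x)\,p$. The multiplier in \eqref{eq:EL} does not contribute to $\dot q$, so $|\dot q|\le C(1+|\dot x|^2)$. Therefore $|q|\le C$.

Let $Z=\{t\in(0,T):x(t)\in\partial\Omega\}$. On $Z$ we have $\bn\cdot\dot x=0$, so $p\cdot\dot x=q\cdot\dot x$, and \eqref{eq:growth} gives $|\dot x|+|p|\le C$. A component of $(0,T)\setminus Z$ either equals $(0,T)$ or has an endpoint in $Z$, and $p$ varies by at most $C$ on it. So $|p|+|\dot x|\le C$ everywhere.

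Let $H=D^2_{vv}l$ along $x$. Taking difference quotients in the definition of $p$ and using \eqref{eq:EL}, we get
\[
|H\ddot x-\lambda\bn|\le C+c_1\Lip(\nu_\cdot)\quad\text{a.e.}
\]
The Lipschitz function $\bn(x)\cdot\dot x$ vanishes on $Z$, so $|\bn\cdot\ddot x|\le C$ a.e.\ on $Z$. Taking the scalar product of $H\ddot x-\lambda\bn$ with $H^{-1}\bn$ now gives $\lambda\le C(1+c_1\Lip(\nu_\cdot))$. The bound on $\ddot x$ follows.
\end{proof}

\subsection{The size of the set of optimal pairs}

In this subsection $\nu_\cdot$ is Lipschitz with $c_1\Lip(\nu_\cdot)\le1$, and $t\in[0,T]$ is fixed. Given a chart and a minimizer with $x(t)\in U'$, put
\[
\xi=\Phi(x(t)),\qquad \pi=\pm\big(D\Phi^{-1}(\xi)\big)^{\top}p(t),
\]
with the sign $+$ if $t\le T/2$ and $-$ otherwise. Let $\Sigma$ be the set of all pairs $(\xi,\pi)$ obtained in this way. It is bounded.

\begin{lemma}\label{lem:mono}
Let $(\xi,\pi),(\xi',\pi')\in\Sigma$, $h=\xi'-\xi$ and $\bar\rho=\max\{\xi_d,\xi_d'\}$. Then
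\[
(\pi'-\pi)\cdot h\ge-C\mathcal E,\qquad \mathcal E:=|h|^{1+\beta}+h_d^2/\sqrt{\bar\rho},
\]
where the last term is zero if $h_d=0$.
\end{lemma}
\begin{proof}
Since $\Sigma$ is bounded, we may assume that $|h|$ is positive and small. Let $x,x'$ be the two minimizers, and suppose first that $t\le T/2$.

\emph{Step 1 (time needed to reach the boundary).} Choose a structural $s_0\le T/4$ such that $x(t+s)$ stays in a fixed compact subset of $U$ for $0\le s\le2s_0$. The function $f(s)=\Phi_d(x(t+s))$ satisfies $0\le f\le1$ and $|f''|\le C$. So
\[
0\le f(s)+rf'(s)+Cr^2\qquad\text{for } s,r\in[0,s_0].
\]
Taking $r=s_0\sqrt{f(s)}$ gives $f'\ge-C\sqrt f$ where $f>0$. Hence, for a structural $C_1$,
\begin{equation}\label{eq:sqrt}
\sqrt{f(s)}\ge\sqrt{\xi_d}-C_1s,\qquad0\le s\le s_0.
\end{equation}

\emph{Step 2 (a connecting path).} Let $\tau=|h|^{1-\beta}\le s_0$ and $\tau'=\min\{\tau,\sqrt{\bar\rho}/(2C_1)\}$. Define
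\[
\zeta_j(s)=h_j(1-s/\tau)_+\quad(j<d),\qquad \zeta_d(s)=h_d(1-s/\tau')_+^2,
\]
with $\zeta_d=0$ if $h_d=0$. If $h_d<0$, then $|h_d|\le\xi_d=\bar\rho$, and \eqref{eq:sqrt} gives $f\ge|\zeta_d|$. So in all cases
\[
y(t+s)=\Phi^{-1}\big(\Phi(x(t+s))+\zeta(s)\big),\qquad 0\le s\le\tau,
\]
is a path in $\bar\Omega$ from $x'(t)$ to $x(t+\tau)$. The difference $z=y-x$ satisfies $|z|\le C|h|$ and $|\dot z|\le C(|h|+|\dot\zeta|)$. Therefore
\[
\int\big(|z|^{1+\alpha}+|\dot z|^2\big)\le C\big(\tau|h|^{1+\alpha}+|h|^2/\tau+h_d^2/\sqrt{\bar\rho}\big)\le C\mathcal E.
\]

\emph{Step 3 (its cost).} Let $\mathcal A$ denote the running cost on $[t,t+\tau]$. By (L-ii), (L-$\alpha$) and \eqref{eq:EL},
\[
\mathcal A[y]-\mathcal A[x]\le\int(D_xl\cdot z+p\cdot\dot z)+C\mathcal E
=-p(t)\cdot z(t)-\int\lambda\,\bn\cdot z+C\mathcal E.
\]
Here $p(t)\cdot z(t)=\pi\cdot h+O(|h|^2)$. The multiplier vanishes unless $f=0$. At such times $\bn$ is parallel to $D\Phi_d$, so $|\bn\cdot z|\le C(|\zeta_d|+|h|^2)$.

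If $\bar\rho\le4\xi_d$, then \eqref{eq:sqrt} gives $f>0$ on $[0,\tau')$, so $\zeta_d=0$ whenever $f=0$. Otherwise $h_d\ge\frac34\bar\rho$, and $\int|\zeta_d|\le h_d\tau'\le C\mathcal E$. In both cases
\[
\mathcal A[y]-\mathcal A[x]\le-\pi\cdot h+C\mathcal E.
\]

\emph{Step 4 (exchange).} By symmetry there is a path $y'$ from $x(t)$ to $x'(t+\tau)$ with $\mathcal A[y']-\mathcal A[x']\le\pi'\cdot h+C\mathcal E$. The concatenation of $x'$, $y$, $x$ competes with $x'$, and that of $x$, $y'$, $x'$ competes with $x$. Adding the two optimality inequalities gives
\[
0\le\mathcal A[y]+\mathcal A[y']-\mathcal A[x]-\mathcal A[x']\le(\pi'-\pi)\cdot h+C\mathcal E.
\]

If $t>T/2$, make the same construction with $t-s$ in place of $t+s$. Then $y$ goes from $x(t-\tau)$ to $x'(t)$, and the competitors are the concatenations of $x,y,x'$ and of $x',y',x$. The boundary term in Step 3 changes sign, and so does the definition of $\pi$.
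\end{proof}

\begin{prop}\label{prop:cover}
For every $t\in[0,T]$ and $0<\eps\le1/2$, the set $\{(x(t),\dot x(t)):x\text{ is a minimizer}\}$ can be covered by $C\eps^{-d_\alpha}$ balls of radius $\eps$.
\end{prop}
\begin{proof}
By (L-ii), $(x(t),\dot x(t))$ is a Lipschitz function of $(\xi,\pi)$, so it is enough to cover $\Sigma$. Put $\Lambda=\eps^{\beta-1}$. Then
\[
1\le\Lambda\le\eps^{-1/2},\qquad |h|^{1+\beta}\le\Lambda(|h|^2+\eps^2),\qquad \Lambda^d\eps^{-d}=\eps^{-d_\alpha}.
\]

\emph{Step 1 (counting).} For $0<\mu\le1$ let $\hat\xi=(\xi_1,\dots,\xi_{d-1},\xi_d/\mu)$ and $\hat\pi=(\pi_1,\dots,\pi_{d-1},\mu\pi_d)$. Write $\Delta$ for the difference between two points, so that $\Delta\hat\pi\cdot\Delta\hat\xi=\Delta\pi\cdot\Delta\xi$. Suppose that on a subset $\Sigma'\subset\Sigma\cap\{\xi_d\le\rho\}$ we have
\begin{equation}\label{eq:quasi}
\Delta\pi\cdot\Delta\xi\ge-C_2\Lambda(|\Delta\hat\xi|^2+\eps^2).
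\end{equation}
The variable $q=\hat\xi+\hat\pi/(2C_2\Lambda)$ then satisfies $\Delta q\cdot\Delta\hat\xi\ge\frac12(|\Delta\hat\xi|^2-\eps^2)$. So $|\Delta q|\le\eps$ implies $|\Delta\hat\xi|\le3\eps$ and $|\Delta\hat\pi|\le8C_2\Lambda\eps$. Thus a part of $\Sigma'$ on which $q$ varies by at most $\eps$ is covered by $C\Lambda^d/\mu$ balls of radius $\eps$.

The values of $q$ lie in a box with $d-1$ sides of length $C$ and one side of length $C(\rho/\mu+\mu/\Lambda)$. Cutting this box into cubes of diameter $\eps$, we cover $\Sigma'$ by
\begin{equation}\label{eq:count}
C\eps^{-d_\alpha}\Big(\frac\eps\mu+\frac\rho{\mu^2}+\frac1\Lambda\Big)
\end{equation}
balls.

\emph{Step 2 (layers).} On each of the regions $\{\xi_d\ge\Lambda^{-2}\}$ and $\{\xi_d\le\eps^2\}$, Lemma \ref{lem:mono} gives \eqref{eq:quasi} with $\mu=1$. By \eqref{eq:count} with $\rho=1$, these two regions need $C\eps^{-d_\alpha}$ balls.

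The rest is contained in $C\log(1/\eps)$ layers $\{\rho/2\le\xi_d\le\rho\}$ with $\eps^2\le\rho\le\Lambda^{-2}$. On such a layer \eqref{eq:quasi} holds with $\mu^2=\Lambda\sqrt\rho\in[\eps,1]$, because $h_d^2/\sqrt\rho=\Lambda(h_d/\mu)^2$. Each of the three terms in the bracket of \eqref{eq:count} is then at most $1/\Lambda$. Since $\beta<1$, we have $\log(1/\eps)\le C\Lambda$. So the layers together also need $C\eps^{-d_\alpha}$ balls.
\end{proof}

\section{The Nash gap of a mild solution}\label{sec:gap}

\subsection{The upper bound}

\begin{thm}\label{thm:upper}
Assume the hypotheses of Section \ref{sec:hyp}, with $d\ge2$ and $c_1\le\bar c$. Let $B\in[K_1,\infty]$ and $A\in[K_2,\infty]$. If $x_1,\dots,x_N$ are independent samples of a constrained equilibrium, then
\[
\E\,\gap(\bx)\le C\big(N^{-1/d_\alpha}+\omega_N\big).
\]
The term $\omega_N$ can be omitted if $l_T$ depends on $\nu$ only through the law of the position.
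\end{thm}
\begin{proof}
Let $\nu_\cdot$ be the equilibrium flow, and let
\[
R=\int_0^T\bd(\nu^{\bx}_t,\nu_t)\,dt+\bd(\nu_T^{\bx},\nu_T).
\]
Since $d_\alpha>2$, Proposition \ref{prop:cover} and Theorem \ref{thm:Dudley} give $\E R\le CN^{-1/d_\alpha}$.

Let $y$ be a deviation that does not increase the cost of player $i$, and let $w=|\dot y(T)|\le B$. By \eqref{eq:growth}, $\int|\dot y|^2\le C$. The deviation moves $\nu_t^{\bx}$ by at most $(C+|\dot y(t)|)/N$. Since $l_T$ is bounded,
\begin{equation}\label{eq:gain}
J_i(\bx)-J_i(\bx^{-i},y)\le2c_1R+\frac CN+C\min\Big\{1,\frac wN\Big\}-\big(J[y;\nu_\cdot]-J[x_i;\nu_\cdot]\big).
\end{equation}
The last bracket is nonnegative, because $x_i$ is almost surely a minimizer. The term containing $w$ is absent if $l_T$ depends only on positions.

It remains to bound the last two terms together by $C/N+C(A/N^3)^{1/2}$. We may assume that $A<\infty$ and that $w$ exceeds a large structural constant. Let $\tau=\min\{T,w/(2A)\}$, so that $|\dot y|\ge w/2$ on $[T-\tau,T]$. The path that follows $y$ and stops at time $T-\tau$ competes with $x_i$. Hence
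\[
J[y;\nu_\cdot]-J[x_i;\nu_\cdot]\ge\int_{T-\tau}^T\Big(\frac{|\dot y|^2}{4c}-C|\dot y|-C\Big)dt\ge\frac{w^2\tau}{C}.
\]
Maximizing over $w$ gives $Cw/N-w^2\tau/C\le C\big(N^{-2}+(A/N^3)^{1/2}\big)$, as required.
\end{proof}

\subsection{Sharpness of the first term}

The next bound holds for every choice of $N$ equilibrium paths. So it cannot be avoided by replacing random samples with carefully placed players.

\begin{thm}\label{thm:sampling}
Let $d\ge2$, $\alpha\in[0,1)$, and $\Omega,X,T$ be given. One can fix the constants of Section \ref{sec:hyp} other than $c_1$ so that, for every $c_1\in(0,\bar c]$, the following holds with some $\delta>0$.

\textup{(a)} For every large $N$ there are costs satisfying the hypotheses, with $l_T$ independent of $\nu$, and a law $m_0$ with an atom of mass $1/2$ at a point $x_*$, such that the constrained equilibrium $\eta$ is unique and, for all $B\ge K_1$ and $A\ge K_2$,
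\[
\gap_i(\bx)\ge\delta N^{-1/d_\alpha}\qquad\text{whenever }\bx\in(\spt\eta)^N\text{ and }x_i(0)=x_*.
\]

\textup{(b)} The costs and $m_0$ can be chosen independently of $N$, if the lower bound is replaced by $\delta N^{-1/d_\alpha}(\log N)^{-5}$.
\end{thm}
\begin{proof}
Half of the population will move in a rapidly oscillating potential. The other half will be indifferent between resting and moving, and will be paid for moving in proportion to the sampling error of the first half.

\emph{Step 1 (an oscillating block).} Let $0<\varrho\le1$, let $\eps,\sigma>0$ be small compared with $\varrho$, and assume $\sigma\le\eps^\beta$. Put $u(s)=\sigma(2+\sin(s/\eps))$. Fix $\chi_0\in C_c^\infty((-1,1)^d)$ equal to $1$ on $[-\frac12,\frac12]^d$, and let
\[
W(x)=\chi_0(x/\varrho)\sum_{j=1}^d\int_0^{x_j}u(s)\,ds,\qquad F=\tfrac12|DW|^2.
\]
Then $|D^mW|\le C\sigma\eps^{1-m}$ for $m=1,2,3$. Therefore
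\begin{equation}\label{eq:F}
|DF|\le C\sigma^2/\eps,\qquad|D^2F|\le C\sigma^2/\eps^2,\qquad[DF]_{C^\alpha}\le C\sigma^2/\eps^{1+\alpha}\le C.
\end{equation}

Let $x(0)$ be uniformly distributed on $[-\varrho/4,\varrho/4]^d$, let $\dot x=DW(x)$, and let $\mu_t$ be the law of $(x(t),\dot x(t))$. Up to time $T$ the path stays where the cutoff equals $1$, and $|\dot x|\le1$. Its coordinates are independent and solve $\dot s=u(s)$. The flow of this equation has derivative $u(s(t))/u(s(0))\in[\frac13,3]$. So at time $t$ each coordinate is distributed on an interval of length at least $\varrho/6$, with density between $2/(3\varrho)$ and $6/\varrho$.

Let $G=\{s:|\cos(s/\eps)|\ge\frac12\}$. The restriction of $\mu_t$ to $\{x\in G^d\}$ has mass at least $1/C$. An interval of length $2\eps$ meets at most two components of $G$, and on these $|u'|\ge\sigma/(2\eps)$. Hence, for all $s_1,v_1\in\R$,
\[
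\big|\{s\in G:\ |s-s_1|\le\eps,\ |u(s)-v_1|\le\eps\}\big|\le8\eps^2/\sigma.
\]
So the restricted measure gives mass at most $(48\eps^2/(\sigma\varrho))^d$ to any ball of radius $\eps$. Consequently there is $C_3$ such that, for every set $P\subset\R^{2d}$ of at most $N$ points and every $t$,
\begin{equation}\label{eq:quant}
N\le C_3^{-1}(\sigma\varrho/\eps^2)^d\quad\Longrightarrow\quad\int\operatorname{dist}(\cdot,P)\,d\mu_t\ge\eps/C_3.
\end{equation}

\emph{Step 2 (placing the blocks).} Choose a ball $B_{3r}(x_*)\subset\Omega$ and a closed cube $Q\subset\Omega$ disjoint from it. We put mass $1/2$ at $x_*$. The other half is shared among translated blocks with disjoint supports in $Q$, each with the initial law of Step 1.

For (a), use one block, with $\varrho$ fixed, $\sigma=\eps^\beta$, and $\eps$ a small multiple of $N^{-1/d_\alpha}$. Since $(\sigma/\eps^2)^d=\eps^{-d_\alpha}$, the condition in \eqref{eq:quant} holds.

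For (b), use blocks indexed by $k\ge k_0$, with mass proportional to $k^{-2}$ and
\[
\eps_k=2^{-k},\qquad\varrho_k=k^{-2},\qquad\sigma_k=\eps_k^\beta/k.
\]
For large $k_0$ they fit in $Q$ and satisfy the assumptions of Step 1. The condition in \eqref{eq:quant} reads $N\le C_3^{-1}2^{kd_\alpha}k^{-3d}$. For large $N$, the least $k$ that satisfies it has $k\le C\log N$ and, as $d<d_\alpha$,
\[
k^{-2}\eps_k\ge C^{-1}N^{-1/d_\alpha}(\log N)^{-5}.
\]

From now on $W$ and $F$ denote the sums over the blocks. Both sums converge in $C^1$, because the supports are disjoint and the $C^1$ norms of the terms tend to zero. By \eqref{eq:F}, $W$ is bounded in $C^1$ and $F$ in $C^{1,\alpha}$, independently of $N$.

Let $\eta^*$ be the law under which the mass at $x_*$ rests and the remaining mass follows $\dot x=DW(x)$. Its flow $\nu_t^*$ is uniformly Lipschitz in $t$, since $\ddot x=DF(x)$.

\emph{Step 3 (the game).} Let $\theta(x)=\chi_1(x)|x-x_*|^2$, where $\chi_1\in C_c^\infty(B_r(x_*);[0,1])$ equals $1$ on $B_{r/2}(x_*)$. Let $\Psi:M\to\R^{2d}$ be a bounded Lipschitz map that vanishes when $x\in B_{2r}(x_*)$ and is the identity on $Q\times\{|v|\le1\}$. For small $\kappa>0$ set
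\begin{align*}
l(t,x,v,\nu)&=\tfrac12|v|^2+F(x)+\kappa\,\theta(x)\Big[\int\theta\,d\nu-\bd(\Psi_\#\nu,\Psi_\#\nu_t^*)\Big],\\
l_T(x)&=-W(x)-\theta(x)/(2T).
\end{align*}
The hypotheses hold with constants independent of $N$ and of $\kappa\le1$. The Lipschitz constant in $\nu$ is at most $C\kappa$, and we take $C\kappa\le c_1$. If $g(t)$ denotes the square bracket along a flow $\nu_\cdot$, then $|g|\le C$ and
\begin{equation}\label{eq:calib}
J[x;\nu_\cdot]+W(x(0))=\int_0^T\Big(\tfrac12|\dot x-DW(x)|^2+\kappa\,\theta(x)g(t)\Big)dt-\frac{\theta(x(T))}{2T}.
\end{equation}

\emph{Step 4 (uniqueness).} An equilibrium $\eta$ exists by Theorem \ref{thm:GM}. The right side of \eqref{eq:calib} vanishes on the paths of $\eta^*$. On a path from $Q$ that enters $B_r(x_*)$, or a path from $x_*$ that leaves $B_{2r}(x_*)$, it is at least
\[
\frac{(2r)^2}{2T}-\frac{r^2}{2T}-C\kappa,
\]
which is positive for small $\kappa$. So minimizers from the blocks solve $\dot x=DW(x)$, which determines them, and minimizers from $x_*$ stay where $\Psi=0$. It follows that $\Psi_\#\nu_t=\Psi_\#\nu_t^*$ and $g(t)=\int\theta\,d\nu_t\ge0$.

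A path from $x_*$ satisfies $\frac12\int|\dot x|^2\ge\theta(x(T))/(2T)$. Hence a minimizer from $x_*$ must have $\int\theta(x(t))g(t)\,dt=0$. Integrating with respect to $\eta$ gives $\int g^2=0$. So $\theta$ vanishes along almost every path, and by continuity the mass at $x_*$ rests. Thus $\eta=\eta^*$.

\emph{Step 5 (the deviation).} Let $\bx\in(\spt\eta)^N$ and $x_i(0)=x_*$. Player $i$ rests and pays $0$. Let $y$ be a straight path of speed $r/(2T)$ from $x_*$. By \eqref{eq:calib} it is a minimizer for $\nu^*_\cdot$, so $y\in\Gamma^K$. Deviating to $y$ does not change $\Psi_\#\nu_t^{\bx}$, and
\[
J_i(\bx^{-i},y)=\kappa\int_0^T\theta(y(t))\Big[\frac{\theta(y(t))}N-\bd(\Psi_\#\nu^{\bx}_t,\Psi_\#\nu_t^*)\Big]dt.
\]
The measure $\Psi_\#\nu_t^{\bx}$ is carried by at most $N$ points. By \eqref{eq:quant} and Step 2, the distance in the bracket is at least $C^{-1}N^{-1/d_\alpha}$ in case (a), and at least $C^{-1}N^{-1/d_\alpha}(\log N)^{-5}$ in case (b). Both are much larger than $1/N$, and the theorem follows.
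\end{proof}

\subsection{Sharpness of the second term, and failure of convergence}

\begin{thm}\label{thm:terminal}
Let $d\ge1$, let $m_0$ have compact support in $\Omega$, and let $a_0,c_1>0$. Let $l=\frac12|v|^2$. There is a terminal cost, smooth in $x$ and in the mean velocity, that satisfies \textup{(T)} with constant $c_1$ and $|l_T|+|D_xl_T|\le1$, and whose only constrained equilibrium has all agents at rest. Moreover, there are $\gamma>0$ and a unit vector $e$ such that, for large $N$ and any initial points in $\spt m_0$, the following holds.

\textup{(a)} For all $B,A\in[1,\infty]$, the profile at rest has $\gap_i\ge\gamma\,\omega_N/2$ for every $i$.

\textup{(b)} If $1\le B<\infty$ and $a_0N\le A<\infty$, then Nash equilibria exist. Each of them satisfies
\[
\max_i\int_0^T|\dot x_i-\gamma e|^2dt\le 4c_1B/N.
\]
\end{thm}
\begin{proof}
Fix a unit vector $e$, and translate the coordinates so that $x\cdot e\ge0$ on $X$. Let $\phi,\chi$ be smooth nondecreasing functions, constant near $\pm\infty$, with $\phi(s)=s$ for $|s|\le2$, $\chi(s)=0$ for $s\le\frac12$ and $\chi(s)=1$ for $s\ge1$. For small $b>0$ put
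\[
\gamma=b^{5/2},\qquad\bar v=\int v\cdot e\,d\nu,\qquad l_T(x,\nu)=-\gamma\big[\phi(\bar v/b)+\chi(\bar v/b)\,x\cdot e\big].
\]
The Lipschitz constants in $\nu$ are $O(b^{3/2})$, so they are at most $\min\{c_1,\bar c\}$ for small $b$. We also require $b\le\frac14$, $27\sqrt b<a_0$ and $2bT<\operatorname{dist}(\spt m_0,\partial\Omega)$. Note that $l_T$ is nonincreasing in $\bar v$.

In the mean field game, minimizers from $\spt m_0$ are straight paths with velocity $\gamma\chi(\bar v/b)e$. So at equilibrium $\bar v\le\gamma<b/2$. Then $\chi(\bar v/b)=0$ and all agents rest.

\emph{Step 1 (changing the terminal velocity).} Let $w>0$ and $A<\infty$, and suppose that $\tau=4w/A\le T$. Put $k_w(t)=0$ for $t\le T-\tau$, and
\[
k_w(t)=w\tau s^2(s-1),\qquad s=(t-T+\tau)/\tau\in[0,1].
\]
This function is $C^{1,1}$, vanishes at $0$ and $T$, and satisfies
\[
\dot k_w(T)=w,\quad|\dot k_w|\le w,\quad|\ddot k_w|\le A,\quad|k_w|\le\frac{4w^2}A,\quad\frac12\int_0^T\dot k_w^2\le\frac{w^3}A.
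\]

\emph{Step 2 (proof of (a)).} Replacing $A$ by $\min\{A,N^3\}$ does not change $\omega_N$, so assume $A<\infty$. Let $w=bN\omega_N$. Then $w\le B$ and $w^2/A\le b^2/N$. For large $N$, the path $x_i(0)+k_w(t)e$ is therefore admissible. It raises $\bar v/b$ from $0$ to $\omega_N$, at a kinetic cost of at most $b^3\omega_N$. The saving is at least $(\gamma-b^3)\omega_N\ge\gamma\omega_N/2$.

\emph{Step 3 (Nash equilibria have $\bar v\ge b$).} Assume the conditions of (b), and let $\bar v$ now be the mean of the numbers $\dot x_i(T)\cdot e$. This step applies both to our game and to the \emph{auxiliary game} in which $\chi$ is replaced by $1$.

Let $\bx$ be a Nash equilibrium, and let $u_i=(x_i(T)-x_i(0))/T$. Comparison with rest gives $T|u_i|^2\le\int|\dot x_i|^2\le C\gamma$, so $|u_i|\le b$ for small $b$. Next, $\dot x_i(T)\cdot e\ge u_i\cdot e$, since otherwise the straight path with the same endpoints would be strictly cheaper. Hence $\bar v\ge-b$.

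Suppose that $\bar v<b$, and choose $i$ with $\dot x_i(T)\cdot e<b$. For large $N$ the path $x_i(0)+tu_i+k_{3b}(t)e$ is admissible, and it has the same endpoints as $x_i$. It raises $\bar v$ by at least $b/N$, so it lowers the terminal cost by at least $\gamma/N$. As $\int\dot k_{3b}=0$, it raises the kinetic cost by at most $27b^3/(a_0N)<\gamma/N$. This is a contradiction.

\emph{Step 4 (proof of (b)).} The auxiliary game has the potential
\[
\sum_i\Big(\frac12\int_0^T|\dot x_i|^2dt-\gamma\,x_i(T)\cdot e\Big)-\gamma\phi(\bar v/b).
\]
The strategy sets are compact in $C^1$, so the potential has a minimum point. This is a Nash equilibrium of the auxiliary game, and by Step 3 it has $\bar v\ge b$. The true costs are never below the auxiliary ones, and they agree at this profile. So it is also a Nash equilibrium of the true game.

Finally, at any Nash equilibrium $\chi(\bar v/b)=1$. Let player $i$ deviate to $x_i(0)+\gamma te$. If $\bar v$ did not change, she would save exactly $\frac12\int|\dot x_i-\gamma e|^2$. In fact $\bar v$ changes by at most $2B/N$, which alters her cost by at most $2c_1B/N$. The estimate follows.
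\end{proof}

\begin{remark}
If $A=B=\infty$, there may be no approximate Nash equilibria at all. Take two disjoint closed balls of radius $r$ in $\Omega$, and a smooth function $\psi$ with $|\psi|\le1$ that equals $1$ on one ball and $-1$ on the other. Let $l=\frac12|v|^2$ and $l_T=\gamma\psi(x)\tanh\bar v$, with $0<4\gamma T\le r^2$. Suppose that two of the players start at the two centers.

In any profile their costs have a nonnegative sum: either their terminal costs cancel, or one of them leaves her ball and has kinetic cost at least $2\gamma$. But each of them can bring her cost arbitrarily close to $-\gamma$, by using $\pm k_we$ with first $w$ and then the acceleration large. So every profile has gap at least $\gamma$, for every $N\ge2$.
\end{remark}

\section{Convergence of Nash equilibria below the threshold}\label{sec:conv}

We now show that the order $N$ in Theorem \ref{thm:terminal}(b) cannot be lowered. Let $C_*$ be the constant of Lemma \ref{lem:linear}.

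\begin{thm}\label{thm:convergence}
Assume the hypotheses of Section \ref{sec:hyp}, with $c_1\le\min\{\bar c,\frac1{4c},\frac1{4C_*}\}$, and fix $B\in[C_*,\infty)$. Let $\bx^N\in\Gamma(B,A_N)^N$, where the $A_N$ are finite and
\[
A_N\to\infty,\qquad A_N\big(N^{-1}+\gap(\bx^N)\big)\to0.
\]
Then the measures $\frac1N\sum_i\delta_{x_i^N}$ on $C^1([0,T];\bar\Omega)$ form a narrowly precompact sequence, and every limit point is a constrained equilibrium for its initial law. In particular, this applies to Nash equilibria when $A_N\to\infty$ and $A_N=o(N)$.
\end{thm}
\begin{proof}
In this proof $C$ may depend on $B$. We write $x_i=x_i^N$ and $\nu^N=\nu^{\bx^N}$.

\emph{Step 1 (almost optimality among all paths).} We have $\Lip(\nu^N_\cdot)\le B+A_N$ and $C_*c_1\le\frac14$. By Lemma \ref{lem:linear}, for large $N$ the minimizers for $\nu^N_\cdot$ belong to $\Gamma(B,A_N)$. Deviating to one of them moves $\nu_t^N$ by at most $C/N$. Hence
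\begin{equation}\label{eq:almost}
J[x_i;\nu_\cdot^N]\le J[y;\nu^N_\cdot]+\eps_N,\qquad\eps_N=\gap(\bx^N)+C/N,
\end{equation}
for every absolutely continuous path $y$ in $\bar\Omega$ with $y(0)=x_i(0)$.

\emph{Step 2 (mean oscillation).} Let $I=[t_0,t_0+s]\subset[0,T]$, and let $\|\cdot\|$ be the norm of $L^2(I)$. Let $u_i$ be the mean of $\dot x_i$ on $I$, and put $\Theta=\max_i\|\dot x_i-u_i\|$. We claim that
\begin{equation}\label{eq:camp}
\Theta\le C\big(\sqrt{\eps_N}+s^{3/2}\big).
\end{equation}
Since speeds are bounded by $B$, we may assume that $s$ is small. Join the endpoints of $x_i|_I$ by the path $y$ that is affine in a chart. It stays in $\bar\Omega$, has mean velocity $u_i$ and satisfies $|\ddot y|\le C$. So $|\dot y-u_i|\le Cs$. Let
\[
z=x_i-y,\qquad\bar\nu=\frac1N\sum_j\delta_{(x_j(t_0),u_j)},\qquad\bar p=D_vl(t_0,x_i(t_0),u_i,\bar\nu).
\]
We apply \eqref{eq:almost} to the path equal to $y$ on $I$ and to $x_i$ elsewhere. By convexity, and since $\int_I\dot z=0$,
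\[
\eps_N\ge\int_I\Big(\frac{|\dot z|^2}{2c}+\big(D_vl(t,y,\dot y,\nu_t^N)-\bar p\big)\cdot\dot z-C|z|\Big)dt.
\]
Here $\int_I|z|\le s^{3/2}\|\dot z\|$, and
\[
|D_vl(t,y,\dot y,\nu_t^N)-\bar p|\le Cs+\frac{c_1}N\sum_j|\dot x_j(t)-u_j|.
\]
Thus $\frac1{2c}\|\dot z\|^2\le\eps_N+(Cs^{3/2}+c_1\Theta)\|\dot z\|$. It follows that
\[
\|\dot x_i-u_i\|\le\|\dot z\|+Cs^{3/2}\le\sqrt{2c\eps_N}+Cs^{3/2}+2cc_1\Theta.
\]
Taking the maximum over $i$ and using $2cc_1\le\frac12$ proves \eqref{eq:camp}.

\emph{Step 3 (equicontinuity up to time $T$).} Put $s_N=(\eps_N/A_N^2)^{1/3}$ and
\[
\delta_N=A_Ns_N=(\eps_N/s_N)^{1/2}=(A_N\eps_N)^{1/3}\longrightarrow0.
\]
By \eqref{eq:camp}, the means of $\dot x_i$ on an interval of length $s$ and on one of its halves differ by at most $C(s+(\eps_N/s)^{1/2})$. Given $t\in I$, halve $I$ repeatedly, keeping a half that contains $t$, until the length is at most $s_N$. On the last interval $\dot x_i$ oscillates by at most $\delta_N$. Summing the two geometric series gives $|\dot x_i(t)-u_i|\le C(|I|+\delta_N)$. Therefore
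\[
|\dot x_i(t)-\dot x_i(t')|\le C(|t-t'|+\delta_N),\qquad t,t'\in[0,T].
\]
By the Arzel\`a--Ascoli theorem, all the paths $x_i^N$ lie in one compact subset of $C^1$. This gives precompactness.

\emph{Step 4 (the limit).} Let $\eta$ be the limit of a subsequence, and $\nu_\cdot$ its flow. Then $\nu_t^N\to\nu_t$ uniformly in $t$, and each $x\in\spt\eta$ is a $C^1$ limit of paths $x^N_{i_N}$. By Step 3, $\nu_\cdot$ is Lipschitz.

Let $y$ be a minimizer for $\nu_\cdot$ from $x(0)$, and let $\tau_N=|x^N_{i_N}(0)-x(0)|$. Let $y^N$ travel in $\bar\Omega$ from $x^N_{i_N}(0)$ to $x(0)$ in time $\tau_N$, at bounded speed, and then follow $y(\cdot-\tau_N)$. Since $y$ is $C^1$, bounded convergence gives $J[y^N;\nu^N_\cdot]\to J[y;\nu_\cdot]$. Passing to the limit in \eqref{eq:almost}, we find that $x$ is a minimizer.

Finally, Lemma \ref{lem:linear} gives $\Lip(\nu_\cdot)\le2C_*+\frac14\Lip(\nu_\cdot)$. Hence $c_1\Lip(\nu_\cdot)\le1$, and $\eta$ is concentrated on $\Gamma^K$ by Theorem \ref{thm:GM}(a). So $\eta$ is a constrained equilibrium.
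\end{proof}

\end{document}
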